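# ACTOR-CRITIC ALGORITHMS WITHOUT UNIFORM STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-time-scale actor-critic algorithms for average cost Markov decision processes with Polish state and action spaces. The convergence theorem of Konda and Tsitsiklis requires all policies to be geometrically ergodic, with common constants and a common Lyapunov function. We remove this requirement. The policy family may contain transient or null recurrent policies, provided that they are expensive. It need only contain one stable policy, which does not have to be known. The algorithm runs on a single trajectory, with safeguards that act on the parameters and never on the state. With probability one, the policies are eventually stable, their average costs converge, and every limit point is stationary.

**1. Introduction.** In queueing networks and other systems with an unbounded state, a badly chosen policy is unstable. Which policies are stable depends on the dynamics, and a learning algorithm does not know the dynamics. Even on a finite state space, mixing can become arbitrarily slow as a policy approaches a deterministic one.

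Konda and Tsitsiklis [11, Theorem 6.3] proved that their actor-critic algorithm with a TD(1) critic satisfies $\liminf_k|\nabla\bar\alpha(\theta_k)|=0$, where $\bar\alpha$ is the average cost. For a TD($\lambda$) critic they obtained an approximate version. They assume geometric ergodicity uniformly over all policies, a hypothesis they count among their most restrictive. It excludes both situations above. The related literature falls into three groups.

(a) Finite-time analyses of actor-critic methods with function approximation on one trajectory [6, 16, 17] give rates, but retain uniform mixing. Weaker hypotheses suffice for lookup tables [9] and for linear-quadratic problems [10].

(b) Policy gradient results for systems that can be unstable rely on a known stabilizing policy [13], or are local. The closest result is that of Comte, Jonckheere, Sanders and Senen-Cerda [7]. It allows unstable policies on a countable state space, and gives convergence with high probability once the iterates are near an optimum.

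(c) Stochastic approximation with Markov noise can be stabilized by adaptive truncations [2], which also reinitialize the chain, or by expanding projections [3]. In both cases the user must supply sets of parameters on which the chain is ergodic.

In this paper, we prove convergence with probability one (w.p.1) from an arbitrary initial policy, on Polish spaces, when the set of stable policies is unknown and the state cannot be reinitialized. We know of no earlier result of this kind for general parameterized policies. The main observation is that the critic's estimate of the average cost already detects instability. If the actor lingers near an unstable policy, this estimate becomes large, and we restart the parameters. A sufficiently late restart at a stable policy is the last one, because descent then keeps the actor away from the unstable policies.

Several ingredients are borrowed. Compatible features come from [11, 15], and finite-window traces for them appear in [16]. Restarts with a growing threshold come from [5], and the search through a dense set of controllers from [12]. Our brake is related to [3, 18]. Comparison with a frozen chain is used in [17]. Bounding the critic's error by the gradient follows [6, 14], and the passage from $\liminf$ to $\lim$ is in the spirit of [4].

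Section 2 gives the assumptions, and Section 3 the algorithms and results. Section 4 contains the averaging estimates. Sections 5 and 6 treat the critic and the actor. The Appendix shows that the unmodified algorithm can fail without uniform ergodicity, even with two states.

**2. Markov decision processes with stable and unstable policies.** Let $\mathbb X$ and $\mathbb U$ be Polish spaces, $p(dy|x,u)$ a transition kernel, and $c(x,u)$ a cost. Policy $\theta\in\mathbb R^n$ has a positive density $\mu_\theta(u|x)$ with respect to a fixed measure $\nu$, continuously differentiable in $\theta$. Put $\psi_\theta=\nabla\ln\mu_\theta$, and let $\phi_\theta(x,u)\in\mathbb R^m$ be the critic's features. All functions are jointly measurable.

We write $W_k=(X_k,U_k)$, and $\mathbf E_{\theta,x}$ for expectation under the fixed policy $\theta$ with $X_0=x$. A parameter sequence is *non-anticipating* if the parameter used to draw $U_k$ is measurable with respect to $\mathcal F_k=\sigma(W_0,\dots,W_{k-1},X_k)$.

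Fix a function $\ell:\mathbb X\to[1,\infty)$ that measures the size of a state, such as one plus the total queue length. The small constant $\delta>0$ is specified in Section 3.

**Definition 2.1.** *Let $K\ge1$. A parameter $\theta$ is $K$-stable if there are functions $V(x)$ and $q(x,u)\ge 1$, with $\ell/K\le\ln V\le K\ell$, such that the following hold for all $x$ and all $\vartheta,\tilde\vartheta$ in the open ball of radius $1/K$ about $\theta$.*

*(a) $\mathbf E_{\vartheta,x}V(X_1)\le(1-1/K)V(x)+K$.*

*(b) There is an invariant law $\pi_\vartheta$, and $\sup_B|\mathbf P_{\vartheta,x}(X_j\in B)-\pi_\vartheta(B)|\le Ke^{-j/K}V(x)$ for all $j$.*

*(c) $|c|,|\psi_\vartheta|,|\phi_\vartheta|\le q$, $\;|\psi_\vartheta-\psi_{\tilde\vartheta}|+|\phi_\vartheta-\phi_{\tilde\vartheta}|\le q|\vartheta-\tilde\vartheta|$, and $\mathbf E_{\vartheta,x}[q(W_0)^{6/\delta}]\le KV(x)$.*

*(d) In steady state under $\vartheta$, $\operatorname{Cov}(\phi_\vartheta)\succeq I/K$, and the components of $\psi_\vartheta$ lie in the span of those of $\phi_\vartheta$.*

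*For the TD(1) critic, which uses a special state $x^*$, the last term of (a) is replaced by $K1\{x=x^*\}$, and we require $\mathbf E_{\vartheta,x^*}\phi_\vartheta(W_0)=0$.*

These are local forms of the conditions in [11]. The hypotheses of [11, Theorem 6.3], together with the mixing bound (4.3) used in its proof, make every $\theta$ stable with the same $K$, $V$ and $q$. Indeed, take $V=eL$ and $\ell=\ln V$, where $L$ is the Lyapunov function of [11]. We call this the *uniform case*.

Let $S$ be the set of parameters that are $K$-stable for some $K$. For $\theta\in S$, let $\bar\alpha(\theta)$ be the steady-state mean of $c$.

**Definition 2.2.** *A parameter $\theta$ is $(K,M)$-costly if $c\ge0$ and there is a positive integer $N\le K$ such that*
$$\frac1N\sum_{i<N}\mathbf E\min\{c(W_i),K\}\ge M$$
*for every initial state and every non-anticipating parameter sequence in the open ball of radius $1/K$ about $\theta$.*

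Both properties persist when $K$ increases. If $\theta$ has one of them, then all points within $1/(2K)$ of $\theta$ have it with constant $2K$. In particular, $S$ is open. If a stable $\theta$ is $(K,M)$-costly, then starting from $\pi_\theta$ shows that $\bar\alpha(\theta)\ge M$.

**Assumption 2.3.** *The set $S$ is nonempty, and $\bar\alpha$ is bounded below on $S$. For every $M$, each $\theta\notin S$ is $(K,M)$-costly for some $K$.*

Let $K(R,M)$ be the infimum of those $K$ for which every $\theta$ with $|\theta|\le R$ is $K$-stable or $(K,M)$-costly. By compactness, it is finite. The next lemma shows that, in continuous models, the last part of Assumption 2.3 only asks unstable policies to have infinite cost.

**Lemma 2.4.** *Suppose that $c\ge0$ has compact sublevel sets, that $p(\cdot|x,u)$ is weakly continuous in $(x,u)$, and that $\mu_\theta(u|x)\nu(du)$ is weakly continuous in $(\theta,x)$. If policy $\theta$ has no invariant law of finite cost, then for every $M$ it is $(K,M)$-costly for some $K$.*

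*Proof.* Otherwise, for some $M$ and every integer $K$, the definition fails with $N=K$. Let $\eta_K$ be the corresponding average of the laws of $W_0,\dots,W_{K-1}$. Then $\eta_K(\min\{c,j\})\le M$ for $K\ge j$. Hence the sequence is tight, and any weak limit point $\eta$ has $\eta(c)\le M$, by lower semicontinuity.

For bounded continuous $f(x,u)$, the functions $\int f\mu_\vartheta\,d\nu$ converge to $\int f\mu_\theta\,d\nu$ uniformly on compact sets as $\vartheta\to\theta$. Thus $\eta(f)=\eta(\int f\mu_\theta\,d\nu)$. For bounded continuous $f(x)$, telescoping gives $\eta_K(pf-f)\to0$, so $\eta(pf)=\eta(f)$. Therefore $\eta$ is invariant under policy $\theta$, a contradiction. □

*Example 2.5.* Consider parallel queues $0,\dots,n$. At each step, a job arrives with probability $\lambda$ and joins queue $U_k$, or, with probability $\lambda_j>0$, queue $j$ serves a job if it has one. These probabilities sum to one and are unknown. Let $\mu_\theta(j)\propto e^{\theta^j}$ with $\theta^0=0$. Let $\phi=\psi$, $c=\sum_jx_j$ and $\ell=1+c$, and use the window critic defined below.

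Suppose that $\lambda\mu_\theta(j)<\lambda_j$ for all $j$. For small $a>0$, the function $V=e\sum_je^{ax_j}$ satisfies (a) near $\theta$. Parts (c) and (d) hold with $q$ a multiple of $\ell$. Every state with at most $N$ jobs leads to the empty state in exactly $N$ steps with probability at least $(\min_j\lambda_j)^N$. Harris' theorem [8] turns this minorization on the sublevel sets of $V$, together with (a), into (b). For every other $\theta$, some queue has nonnegative drift, so there is no invariant law and Lemma 2.4 applies.

Thus Assumption 2.3 holds whenever $\lambda<\sum_j\lambda_j$. The hypotheses of [11] fail as soon as $\lambda>\min_j\lambda_j$.

**3. Actor-critic algorithms.** We keep the step-size conditions of [11], with $1+|r|$ in place of $|r|$ so that the condition on $\Gamma$ can hold at $r=0$.

**Assumption 3.1.** *The step-sizes $\beta_k,\gamma_k$ are deterministic, nonincreasing and square summable, and have infinite sums. For some $d\ge1$, $\sum_k(\beta_k/\gamma_k)^d<\infty$. For some positive $C_1,C_2$,*
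$$C_1\le(1+|r|)\Gamma(r)\le C_2,\qquad|\Gamma(r)-\Gamma(\tilde r)|\le\frac{C_2|r-\tilde r|}{1+|r|+|\tilde r|}.$$

Set $\delta=10^{-4}/d$ and $H_k=\lceil k^{5\delta}\rceil$. The initial state and parameters are arbitrary. At time $k$ we draw $U_k$ from policy $\theta_k$. For $k\ge1$, the updates are
$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\gamma_k(c(W_k)-\alpha_k),\\
r_{k+1}&=r_k+\gamma_k\big(c(W_{k-1})-\alpha_k+r_k'\phi_{\theta_k}(W_k)-r_k'\phi_{\theta_k}(W_{k-1})\big)Z_k,\\
\theta_{k+1}&=\theta_k-\beta_k\Gamma(r_k)\psi_{\theta_k}(W_k)\phi_{\theta_k}(W_k)'r_k,
\end{aligned}\tag{3.1}$$
where $Z_k=\sum_{i=k-N_k}^{k-1}\phi_{\theta_i}(W_i)$. There are two choices of $N_k$.

*TD(1) critic.* Here $k-N_k$ is the last time before $k$ at which the state was $x^*$, or $0$ if there is none. Up to a shift of indices, (3.1) is then the algorithm of [11].

*Window critic.* Here $N_k=\min\{k,H_k\}$. No special state is needed.

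We add three safeguards.

*Clip.* The vector multiplying $\beta_k$ is projected onto the ball of radius $Ak^{2\delta}$, for a constant $A\ge C_2$.

*Brake.* The actor's step is multiplied by $\chi_k=1\{|\theta_k|\le\rho_k\}$. Either $\rho_k\equiv\infty$, or $\rho_k$ is an integer sequence with $\rho_k\uparrow\infty$ and $\rho_{2k}\le\rho_k+1$.

*Reset.* Fix a countable set $\mathbb A\subset\mathbb R^n$ and a list in which each of its points occurs infinitely often. Suppose that an update has just produced the parameters for time $k$, and that $j$ resets have occurred so far. A reset occurs at time $k$ if $\alpha_k>j$ or $\ell(X_k)>k^{2\delta}$. We then replace $\theta_k$ by the next point on the list and set $\alpha_k=0$, $r_k=0$. Updates and tests pause until time $2(k+\lceil\ell(X_k)\ln k\rceil)$. The trajectory and the trace continue during the pause.

**Assumption 3.2.** *One of the following holds.*

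*(I) $\mathbb A$ meets $S$, the $\rho_k$ are finite, and $K(\rho_k+1,M)=o(k^\delta)$ for each $M$.*

*(II) For some $M^\circ$, the set $\{\theta\in S:\bar\alpha(\theta)<M^\circ\}$ is bounded and meets $\mathbb A$. We take $\rho_k\equiv\infty$, and also reset when $|\theta_k|>j$.*

Version (I) restricts only the tuning. The set $\mathbb A=\mathbb Q^n$ always meets $S$, and any $\rho_k$ that grows so slowly that eventually $K(\rho_k+1,\rho_k)\le\ln k$ is admissible. Version (II) needs no information about $K(R,M)$.

**Theorem 3.3.** *Under Assumptions 2.3, 3.1 and 3.2, with either critic, the following hold w.p.1.*

*(a) There are finitely many resets and clipped steps, and $\theta_k\in S$ for all large $k$.*

*(b) $\bar\alpha(\theta_k)$ converges, and $k^{-1}\sum_{i<k}c(W_i)$ converges to the same limit.*

*(c) $\liminf_k|\nabla\bar\alpha(\theta_k)|=0$. Every limit point of $\{\theta_k\}$ lies in $S$ and is a stationary point of $\bar\alpha$.*

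*(d) In version (II), $\nabla\bar\alpha(\theta_k)\to0$. The same holds in version (I) if $\nabla\bar\alpha$ is uniformly continuous on each sublevel set of $\bar\alpha$.*

For instance, suppose in Example 2.5 that $0<\sum_j\lambda_j-\lambda<\min_j\lambda_j$. Then $S$ is bounded, and $\bar\alpha=\sum_j\lambda\mu_\theta(j)/(\lambda_j-\lambda\mu_\theta(j))$ is strictly convex in the routing probabilities. Version (II) with $\mathbb A=\mathbb Q^n$ therefore converges w.p.1 to the best policy in the family, without being given any stable policy.

The next result describes when safeguards can be omitted.

**Theorem 3.4.** *Let Assumption 3.1 hold.*

*(a) In the uniform case, the unmodified iteration (3.1), with either critic, has $\bar\alpha(\theta_k)$ convergent and $\nabla\bar\alpha(\theta_k)\to0$, w.p.1.*

*(b) Let $\mathbb X$ and $\mathbb U$ be finite, and let every policy be irreducible and aperiodic. Suppose that $\psi_\theta$, $\phi_\theta$ and their derivatives are bounded, that the features span $\psi_\theta$, and that $\operatorname{Cov}(\phi_\theta)\succeq e^{-C(1+|\theta|)}I$. For TD(1), assume also $\mathbf E_{\theta,x^*}\phi_\theta(W_0)=0$. Then the conclusion of (a) holds with the brake $\rho_k=\lfloor\sqrt{\ln k}\rfloor$ as the only safeguard. If $\sum_{i\le k}\beta_i=o(\ln k)$, no safeguard is needed.*

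*(c) There is a two-state problem as in (b), with uniformly positive definite feature covariance, for which the following holds. For $\beta_k=k^{-a_1}$ and $\gamma_k=k^{-a_2}$, with any $1/2<a_2<a_1<1$, the unmodified TD(1) algorithm has $\inf_k|\nabla\bar\alpha(\theta_k)|\ge1/9$ with positive probability.*

Part (a) strengthens [11, Theorem 6.3(a)]. With the window critic, it also gives exact convergence in the setting where [11, Theorem 6.3(b)] leaves a bias. All these results are asymptotic, and we have not tried to optimize $\delta$ or the length of the pauses.

**4. Steady-state quantities and averaging.** From now on the clip is in force. The lemmas hold with or without the other safeguards. Constants $C$ do not depend on $k$, $K$, $\theta$ or the sample path, unless we say otherwise. Put
$$\varepsilon=\frac1{4d},\qquad T_k=k^{25\delta}=k^{\varepsilon/100}.$$
Monotonicity and square summability give $\beta_k,\gamma_k\le Ck^{-1/2}$. Thus, except at resets,
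$$|\theta_{k+1}-\theta_k|\le A\beta_kk^{2\delta}\le Ck^{2\delta-1/2}.\tag{4.1}$$

When $\theta_k\in S$, define $Y_k=(c(W_k),b_k,G_k,J_k)$ by
$$\begin{gathered}
b_k=Z_k(c(W_{k-1})-\bar\alpha(\theta_k)),\qquad G_k=Z_k(\phi_{\theta_k}(W_{k-1})-\phi_{\theta_k}(W_k))',\\
J_k=\psi_{\theta_k}(W_k)\phi_{\theta_k}(W_k)'.
\end{gathered}$$

Let $\tau=\min\{j>0:X_j=x^*\}$ for TD(1), and $\tau=\infty$ for the window critic. Consider the stationary chain under a fixed $\theta\in S$, and cut the trace to at most its last $H$ terms. Shifting time in each term shows that the means of $b_k$ and $G_k$ are
$$b^H=\mathbf E\Big[\phi_\theta(W_0)\sum_{j<\tau\wedge H}(c(W_j)-\bar\alpha(\theta))\Big],\qquad G^H=\mathbf E\big[\phi_\theta(W_0)(\phi_\theta(W_0)-\phi_\theta(W_{\tau\wedge H}))'\big].$$
Let $b(\theta)$ and $G(\theta)$ be their limits as $H\to\infty$. Put $J(\theta)=\mathbf E[\psi_\theta\phi_\theta']$, $\bar Y=(\bar\alpha,b,G,J)$ and $\bar r=G^{-1}b$.

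**Lemma 4.1.** *Let $\theta$ be $K$-stable. On the ball of Definition 2.1, $\bar\alpha$ is continuously differentiable, $|\bar\alpha|\le K$, and $|\nabla\bar\alpha|\le CK^3$. The above limits exist, with errors at most $CK^3e^{-H/(2K)}$. Moreover, $|\bar Y(\theta)|\le CK^3$, $G(\theta)$ is symmetric, $G(\theta)\succeq I/K$, and*
$$J(\theta)\bar r(\theta)=\nabla\bar\alpha(\theta).$$

*Proof.* If two laws are within $\xi$ in total variation and $F$ has second moment at most $M^2$ under both, Cauchy–Schwarz gives
$$|\mathbf EF-\tilde{\mathbf E}F|\le2M\sqrt\xi.\tag{4.2}$$
Parts (a) and (b) of Definition 2.1 give $\pi_\vartheta(V)\le K^2$. Hence $\|q\|_4\le K^{1/4}$ in steady state. Comparing the stationary law of $(W_0,W_j)$ with the product of its marginals, we obtain
$$|\operatorname{Cov}(f(W_0),\tilde f(W_j))|\le CK^{3/2}e^{-j/(2K)}\|f\|_4\|\tilde f\|_4.\tag{4.3}$$
Integrating $\nabla\mu=\mu\psi$ along a segment gives
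$$\int|\mu_\vartheta(u|x)-\mu_{\tilde\vartheta}(u|x)|\,\nu(du)\le|\vartheta-\tilde\vartheta|(KV(x))^{\delta/6}.\tag{4.4}$$

The same integration applies to the density of a finite path. It shows that $\psi_\vartheta(W_i)$ has mean zero, and that
$$\nabla\mathbf E_{\vartheta,x}c(W_N)=\sum_{i\le N}\mathbf E_{\vartheta,x}\big[\psi_\vartheta(W_i)(c(W_N)-\bar\alpha(\vartheta))\big].$$
Here Fubini's theorem is justified by Definition 2.1(a),(c), and the right side is continuous in $\vartheta$ by (4.2) and (4.4). By (4.2), the $i$th term is $O(e^{-(N-i)/(2K)})$, and is within $O(e^{-i/(2K)})$ of its stationary value. For fixed $x$, these bounds are uniform on the ball. The gradients therefore converge uniformly, and
$$\nabla\bar\alpha(\vartheta)=\sum_{j\ge0}\operatorname{Cov}(\psi_\vartheta(W_0),c(W_j)).$$
Now (4.3) gives the bound on $\nabla\bar\alpha$.

For the window critic, (4.3) also gives the limits and their bounds, with $G=\operatorname{Cov}(\phi_\theta)$. For TD(1), the drift condition gives $\mathbf P(\tau>j)\le K^2e^{-j/K}$, and $\phi_\theta(W_\tau)$ has conditional mean zero given $\mathcal F_\tau$. Cauchy–Schwarz then gives the same bounds, with $G=\mathbf E[\phi_\theta\phi_\theta']$.

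Write $\psi_\theta=\Xi\phi_\theta$ for a matrix $\Xi$. Since $\mathbf E\psi_\theta=0$, we have $J=\Xi G$ in both cases, so $J\bar r=\Xi b$. Let $P$ be the kernel of $\{W_k\}$ and $Q=\sum_jP^j(c-\bar\alpha(\theta))$. This series converges in $\mathcal L^2$, by (4.3) with $f=P^j(c-\bar\alpha(\theta))$ and $\tilde f=c$. Also $\nabla\bar\alpha(\theta)=\mathbf E[\psi_\theta Q]$. Optional stopping gives
$$\Xi b^H=\nabla\bar\alpha(\theta)-\mathbf E[\psi_\theta(W_0)Q(W_{\tau\wedge H})].$$
The last term tends to zero. For the window critic, this is because $P^HQ\to0$ in $\mathcal L^2$. For TD(1), the contribution of $\{\tau>H\}$ vanishes by Cauchy–Schwarz, while $\mathbf E[Q(W_\tau)|\mathcal F_\tau]$ is a constant and $\mathbf E\psi_\theta=0$. □

Call step $k$ *tame* if $N_k\le H_k$ and every value of $c$, $\phi$ and $\psi$ entering $Y_k$ has norm at most $k^\delta$. A tame step is not clipped. Let $\hat Y_k=Y_k$ on tame steps and $\hat Y_k=0$ otherwise. Write $k^-=k-3H_k$.

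**Lemma 4.2.** *Let $k$ be large, let $\theta$ be $k^\delta$-stable, and let $X_{k^-}=x$ with $\ell(x)\le k^{2\delta}$. Suppose that non-anticipating parameters stay within $\Delta<k^{-\delta}$ of $\theta$ on $[k^-,k]$. Then, with probability at least $1-k^{-4}$, step $k$ is tame and $\ell(X_{k+1})\le k^{2\delta}$. Furthermore,*
$$|\hat Y_k|\le Ck^{7\delta},\qquad|\mathbf E\hat Y_k-\bar Y(\theta)|\le k^{14\delta}\Delta+k^{-2}.$$

*Proof.* Put $K=k^\delta$ and $H=H_k$. For $k-2H\le i\le k+1$, the drift condition gives
$$\mathbf EV(X_i)\le e^{K^3-H/K}+K^2\le2K^2.$$
Hence $\mathbf P(q(W_i)>K)\le k^{-5}$ for $k-2H\le i\le k$, and $\mathbf P(\ell(X_{k+1})>K^2)\le2K^2e^{-K}$. For TD(1), the drift condition also gives $\mathbf P(N_k>H)\le2K^2e^{-H/K}$. This proves the first claim. On a tame step $|Z_k|\le2K^6$, which gives the bound on $\hat Y_k$.

From time $k-2H$ on, couple the process with a chain that uses the fixed parameter $\theta$. By (4.4), they separate by time $k$ with probability at most $CK^6\Delta$. Suppose that they agree, that $N_k\le H$, and that $q\le K$ along this part of the path. Then both steps are tame, and the two values of $Y_k$ differ by at most $CK^9\Delta$. The two means of $\hat Y_k$ thus differ by at most $CK^{13}\Delta+o(k^{-2})$.

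For the fixed chain, $\hat Y_k$ depends only on $W_{k-H},\dots,W_k$. The law of these variables is within $2K^3e^{-H/K}$ of the stationary one. In steady state, the version of $Y_k$ with its trace cut to $H$ terms has $\mathcal L^2$ norm at most $CK^6$, and it equals $\hat Y_k$ outside an event of probability $CK^5k^{-5}$. By Cauchy–Schwarz and Lemma 4.1, the remaining errors total $o(k^{-2})$. □

Let $\theta,\tilde\theta$ be $4k^\delta$-stable, with $k$ large. Apply Lemma 4.2 at time $\lceil4^{1/\delta}k\rceil$ to the constant sequence $\tilde\theta$, once with center $\theta$ and once with center $\tilde\theta$. This gives
$$|\bar Y(\theta)-\bar Y(\tilde\theta)|\le Ck^{14\delta}|\theta-\tilde\theta|+2k^{-2}.\tag{4.5}$$
If the points are too far apart for that lemma, (4.5) follows from $|\bar Y|\le Ck^{3\delta}$. Passing to $\bar r=G^{-1}b$ and $\nabla\bar\alpha=J\bar r$ costs at most a factor $Ck^{8\delta}$. Thus, for $f=\bar Y,\bar r,\nabla\bar\alpha$,
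$$|f(\theta)|\le T_k,\qquad|f(\theta)-f(\tilde\theta)|\le T_k(|\theta-\tilde\theta|+k^{-2}),\qquad G(\theta)\succeq I/T_k.\tag{4.6}$$

Let $S_k$ be the interior of the set of $k^\delta$-stable parameters. Call time $k$ *good* if $\theta_{k^-}\in S_k$, $\ell(X_{k^-})\le k^{2\delta}$, and no reset occurs in $(k^-,k]$. By (4.1), $\theta_k$ is $2k^\delta$-stable at every large good time.

**Lemma 4.3.** *W.p.1, the following hold for all large $k$.*

*(a) If $k$ is good, then step $k$ is tame, $|Y_k|,|Z_k|\le k^{8\delta}$, and $\ell(X_{k+1})\le k^{2\delta}$.*

*(b) If $k<l\le2k$ and all times in $[k,l)$ are good, then*
$$\Big|\sum_{i=k}^{l-1}(Y_i-\bar Y(\theta_i))\Big|\le T_k\sqrt{l-k}.$$

*Proof.* Fix $k<l\le 2k$, and consider the run in which resets are disabled after time $\min_{k\le i<l}i^-$. If all times in $[k,l)$ are good, it agrees with the actual run through time $l-1$. It therefore suffices to bound probabilities in this run, where (4.1) holds surely.

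Let $E_i=\{\theta_{i^-}\in S_i,\ \ell(X_{i^-})\le i^{2\delta}\}$. On $E_i$, Lemma 4.2 applies conditionally on $\mathcal F_{i^-}$, with $\Delta=Ck^{7\delta-1/2}$. Taking $l=k+1$, we obtain (a) from the Borel–Cantelli lemma.

For (b), put $\xi_i=1_{E_i}(\hat Y_i-\bar Y(\theta_{i^-}))$. This variable is $\mathcal F_{i+1}$-measurable, and
$$|\xi_i|\le Ck^{7\delta},\qquad|\mathbf E[\xi_i|\mathcal F_{i^-}]|\le Ck^{21\delta-1/2}.$$
Along each residue class modulo $3H_{2k}+1$, the variables $\xi_i-\mathbf E[\xi_i|\mathcal F_{i^-}]$ are martingale differences. By Azuma's inequality, their sum exceeds $k^{8\delta}\sqrt{l-k}$ in norm with probability at most $C\exp(-k^{2\delta}/C)$. These probabilities are summable over the classes, $l$ and $k$. Outside these events, $|\sum_i\xi_i|\le Ck^{21\delta}\sqrt{l-k}$. By (4.5), replacing $\bar Y(\theta_{i^-})$ with $\bar Y(\theta_i)$ adds an error of the same order. Finally, (a) allows us to replace $\hat Y_i$ with $Y_i$. □

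**5. Analysis of the critic.** We now argue along a sample path on which Lemma 4.3 holds. Call an interval $[s,l]$, possibly with $l=\infty$, *regular* if every time in $[s,l)$ is good and carries an update, and no reset occurs in $(s,l]$. We always take $s$ larger than the random threshold in Lemma 4.3 and a sufficiently large deterministic constant.

Starting from $s$, divide time into blocks. The block that begins at $k$ has length $h=\lceil k^{(1-\varepsilon)/2}\rceil$. We consider only blocks with $k+h\le l$.

Put $\beta'_k=\min\{\beta_k,k^{-\varepsilon}\gamma_k\}$. This sequence is nonincreasing, and
$$0\le\beta_k-\beta_k'\le\beta_k(k^\varepsilon\beta_k/\gamma_k)^d\le Ck^{-1/4}(\beta_k/\gamma_k)^d.\tag{5.1}$$
In particular, $\sum_k\beta_k'=\infty$. For the block that begins at $k$, define
$$\begin{gathered}
T=T_k,\qquad\bar\gamma=h\gamma_k,\qquad\bar\beta=h\beta_k'\chi_k\Gamma(r_k),\qquad a=\bar\gamma/(2T),\qquad\omega=h^{-1/2},\\
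v=|\alpha_k-\bar\alpha(\theta_k)|,\qquad w=|r_k-\bar r(\theta_k)|,\qquad D=\max_{k\le i\le k+h}|\theta_i-\theta_k|,\\
\sigma=2T(\omega+D),\qquad\kappa=k^{-2}+\sum_{i=k}^{k+h-1}\big(|\gamma_i-\gamma_k|+|\beta_i\chi_i-\beta'_k\chi_k|\big).
\end{gathered}$$
A superscript $+$ denotes the value at time $k+h$.

The quantity $\kappa$ collects the irregularities of the step-sizes. Summed over the blocks that begin in $[t,2t)$, it satisfies
$$\sum\kappa\le Ct^{-\varepsilon/2}=CT_t^{-50}.\tag{5.2}$$
Indeed, the variations of $\gamma$ and $\beta'$ telescope, and contribute at most $Ct^{(1-\varepsilon)/2}\gamma_t$. The difference $\beta-\beta'$ is covered by (5.1). Finally, $\chi$ can change from $0$ to $1$ only when $\rho$ increases. It therefore changes at most five times in $[t,4t]$, and each change contributes at most $Ct^{-\varepsilon/2}$.

From these definitions and the clip,
$$\bar\gamma,\ \omega,\ \kappa\le CT^{-50},\qquad\bar\beta\le CT^{-100}\bar\gamma,\qquad D\le T^{-99}\bar\gamma+T\kappa,\qquad\sigma\le CT^{-48}.\tag{5.3}$$
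Thus (4.6) applies at all points within $D$ of $\theta_k$. By Lemma 4.3, the sum of $Y_i-\bar Y(\theta_k)$ over any initial segment of the block has norm at most $h\sigma$. Summation by parts bounds the same sum with weights $\gamma_i$ by $\bar\gamma\sigma$.

**Lemma 5.1.** *On every block of a regular interval,*
$$v^+\le(1-a+\kappa)v+CT(\bar\gamma\omega+D+\kappa),\tag{5.4}$$
$$w^+\le(1-a+\kappa)w+CT^2(\bar\gamma v+\bar\gamma\omega+D+\kappa),\tag{5.5}$$
$$\max_{k\le i\le k+h}|r_i-r_k|\le C\bar\gamma T(v+w+\sigma).\tag{5.6}$$
*Let $B$ be the value of $1+v+w$ at time $s$. Then $v\le2B$ and $w\le CBT^3$ at all block endpoints.*

*Proof.* Consider a recursion $y_{i+1}=y_i+\gamma_i(f_i-G_iy_i)$ on the block, in which the partial sums of $\gamma_if_i$ are bounded by $F$. Since $|G_i|\le T$ and $\bar\gamma T\le1/2$,
$$\max_i|y_i-y_k|\le2F+2\bar\gamma T|y_k|.\tag{5.7}$$
In the sum of the increments, replace $y_i$ by $y_k$ and then $G_i$ by $G(\theta_k)$. The latter matrix is symmetric, with spectrum in $[1/T,T]$, and $\sum_i\gamma_i\ge\bar\gamma-\kappa$. Therefore
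$$|y_{k+h}|\le\Big(1-\frac{\bar\gamma-\kappa}T+\bar\gamma\sigma+2\bar\gamma^2T^2\Big)|y_k|+2F\le(1-a+\kappa)|y_k|+2F.\tag{5.8}$$
Both bounds also hold with $1$ in place of $G_i$.

First take $y_i=\alpha_i-\bar\alpha(\theta_k)$, for which we may use $F=\bar\gamma\sigma$. By (5.7) and (4.6), $|\alpha_i-\bar\alpha(\theta_i)|\le2v+2\sigma$ on the block. Next take $y_i=r_i-\bar r(\theta_k)$, for which
$$f_i=b_i-b(\theta_k)-(G_i-G(\theta_k))\bar r(\theta_k)+Z_i(\bar\alpha(\theta_i)-\alpha_i).$$
Here we may use $F=4\bar\gamma T(v+\sigma)$, and (5.7) gives (5.6). Over the block, $\bar\alpha(\theta_i)$ and $\bar r(\theta_i)$ move by at most $T(D+\kappa)$. Hence (5.8) gives (5.4) and (5.5).

Inserting (5.3) into (5.4), we get
$$v^+\le(1-a+\kappa)v+a+CT^2\kappa\le(1+CT^2\kappa)\max\{v,1\}.$$
By (5.2), the product of the factors $1+CT^2\kappa$ is at most $2$ when $s$ is large. Thus $v\le2B$. In the same way, (5.5) now gives $w^+\le(1+C\kappa)\max\{w,CBT^3\}$. The bound on $w$ follows because $T_k$ increases. □

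**6. Convergence of the actor.** For the block that begins at $k$, define $g$ and $\hat g\ge0$ by
$$g=|\nabla\bar\alpha(\theta_k)|,\qquad\hat g^2=g^2+T^{10}(v+w+\omega)^2.$$

**Lemma 6.1.** (Descent) *On every block of a regular interval for which $T\ge B$,*
$$D\le C\bar\beta\hat g+CT\kappa.\tag{6.1}$$
*If $k\le l$ are endpoints of such blocks, then, summing over the blocks between them,*
$$\bar\alpha(\theta_l)+\tfrac14\sum\bar\beta\hat g^2\le\bar\alpha(\theta_k)+T_k^{-25}.\tag{6.2}$$

*Proof.* By Lemma 5.1, we have $v,v^+\le2T$ and $w,w^+,|r_i|\le CT^4$. No step is clipped, so for $k\le j\le k+h$,
$$\theta_j-\theta_k=-\sum_{i=k}^{j-1}\beta_i\chi_iJ_i\Gamma(r_i)r_i.$$
Assumption 3.1 implies $|\Gamma(r_i)r_i-\Gamma(r_k)r_k|\le C\Gamma(r_k)(1+|r_i|)|r_i-r_k|$. We make four successive replacements in the sum:

- $\beta_i\chi_i$ by $\beta_k'\chi_k$, with error at most $CT\kappa$;
- $\Gamma(r_i)r_i$ by $\Gamma(r_k)r_k$, with error at most $C\bar\beta\bar\gamma T^6(v+w+\sigma)$, by (5.6);
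- $J_i$ by $J(\theta_k)$, with error at most $C\bar\beta T^4\sigma$;
- $J(\theta_k)r_k$ by $\nabla\bar\alpha(\theta_k)$, with error at most $\bar\beta Tw$.

With $z=v+w+\omega$, this yields
$$\Big|\theta_j-\theta_k+\frac{j-k}h\bar\beta\nabla\bar\alpha(\theta_k)\Big|\le CT^5\bar\beta(z+D)+CT\kappa.$$
Since $T^5\bar\beta$ is small, maximizing over $j$ gives (6.1). The right side is then at most $\bar\beta g/4+CT^5\bar\beta z+CT\kappa$. By (4.6), the remainder in the first-order expansion of $\bar\alpha$ over the block is at most $TD(D+k^{-2})$. Young's inequality now gives
$$\bar\alpha(\theta_{k+h})\le\bar\alpha(\theta_k)-\tfrac12\bar\beta g^2+CT^{10}\bar\beta z^2+CT^2\kappa.$$
Using (5.3) and $\bar\gamma\omega^2=\gamma_k$, we obtain
$$\bar\alpha(\theta_{k+h})\le\bar\alpha(\theta_k)-\tfrac12\bar\beta\hat g^2+CT^{-90}(\bar\gamma v^2+\bar\gamma w^2+\gamma_k)+CT^2\kappa.\tag{6.3}$$

For nonnegative numbers, $y^+\le(1-a)y+F_1+F_2$ implies $(y^+)^2\le(1-a)y^2+F_1^2/a+2F_2y^+$. Insert (6.1) into (5.4) and (5.5), and let $F_2$ collect the terms containing $\kappa$. This gives
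$$\begin{aligned}
(v^+)^2&\le(1-a)v^2+CT^3(\gamma_k+T^{-100}\bar\beta\hat g^2)+CT^3\kappa,\\
(w^+)^2&\le(1-a)w^2+CT^5(\bar\gamma v^2+\gamma_k+T^{-100}\bar\beta\hat g^2)+CT^8\kappa.
\end{aligned}$$

Define $\Phi=\bar\alpha(\theta_k)+T^{-81}v^2+T^{-88}w^2$. Its weights decrease with $k$, so we may bound $\Phi^+$ by adding the last two inequalities, with these weights, to (6.3). The resulting coefficients of $\bar\gamma v^2$ and $\bar\gamma w^2$ are at most $-T^{-82}/2+CT^{-83}$ and $-T^{-89}/2+CT^{-90}$. Both are negative. Hence
$$\Phi^+\le\Phi-\tfrac14\bar\beta\hat g^2+C(T^{-78}\gamma_k+T^2\kappa).$$
At most $Ct^{1/2}T_t^{50}$ blocks begin in $[t,2t)$. Together with (5.2), this shows that the error terms from time $k$ onward sum to at most $CT_k^{-28}$. Since $0\le\Phi-\bar\alpha(\theta_k)\le CT^{-79}$, we obtain (6.2). □

**Lemma 6.2.** *Under Assumptions 2.3 and 3.1, parts (b) and (c) of Theorem 3.3 hold w.p.1 on the event that some interval $[s,\infty)$ is regular. On this event, $\nabla\bar\alpha(\theta_k)\to0$ if $\{\theta_k\}$ is bounded or if $\nabla\bar\alpha$ is uniformly continuous on sublevel sets.*

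*Proof.* Eventually $T\ge B$. Within a block, $\bar\alpha(\theta_i)$ differs from $\bar\alpha(\theta_k)$ by at most $\sigma$, which tends to zero. Since $\bar\alpha$ is bounded below, (6.2) shows that $\bar\alpha(\theta_k)$ converges and that $\sum\bar\beta\hat g^2<\infty$. Lemma 4.3(b), applied on dyadic intervals, gives the convergence of the observed average cost.

Every limit point is stable. Otherwise, a neighborhood of it would be costly at a level $M>\lim_k\bar\alpha(\theta_k)$, and the stable iterates in that neighborhood would have $\bar\alpha(\theta_k)\ge M$.

Let $\zeta>0$. On blocks with $g\ge\zeta$ we have $\hat g\le\hat g^2/\zeta$. By (6.1) and (5.2),
$$\sum_{\text{blocks with }g\ge\zeta}D<\infty.\tag{6.4}$$
Suppose that $g\ge\zeta$ on all late blocks. Then $\theta_k$ converges, and its limit is stable. Hence eventually $\chi_k=1$ and $\bar r(\theta_k)$ is bounded. It follows that $\Gamma(r_k)$ is at least a positive multiple of $1/(1+\hat g)$, so $\Gamma(r_k)\hat g^2$ is bounded away from zero. Then $\sum\bar\beta\hat g^2<\infty$ contradicts $\sum_k\beta'_k=\infty$. Thus $\liminf g=0$.

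Now suppose that $\nabla\bar\alpha$ is uniformly continuous on sublevel sets, and that $g\ge2\zeta$ infinitely often. Choose $\varrho>0$ such that late iterates within $\varrho$ of each other have gradients within $\zeta$. Take a block with $g\ge2\zeta$ from which the tail of (6.4) is less than $\varrho$. By induction, all later blocks start within $\varrho$ of its starting point and have $g\ge\zeta$. This is a contradiction, so $g\to0$. Since $D\to0$, the conclusion extends to all times.

The same induction, in a small ball on which $|\nabla\bar\alpha|\ge\zeta$, excludes a nonstationary limit point. This step uses only the continuity of $\nabla\bar\alpha$ on $S$. The assertion for bounded $\{\theta_k\}$ follows by compactness. □

It remains to show that the safeguards produce an infinite regular interval.

**Lemma 6.3.** *Under the assumptions of Theorem 3.3, there are finitely many resets, w.p.1.*

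*Proof.* Choose $\theta^\circ\in\mathbb A\cap S$ and $M^\circ>\bar\alpha(\theta^\circ)$. In version (II), choose them as in Assumption 3.2. Let $K$ and $V$ be those of $\theta^\circ$.

Suppose that a reset to $\theta^\circ$ occurs at a time $t$ with $\ln t\ge K^2$, and put $s=t+\lceil\ell(X_t)\ln t\rceil$. For $s\le i\le2s$,
$$\mathbf E[V(X_i)|\mathcal F_t]\le e^{K\ell(X_t)-(s-t)/K}+K^2\le2K^2.$$
Thus $\ell(X_i)>i^{2\delta}$ has conditional probability at most $2K^2\exp(-i^{2\delta}/K)$. These bounds are summable over all pairs $t\le i$. So, w.p.1, every sufficiently late reset to $\theta^\circ$ has $\ell(X_i)\le i^{2\delta}$ on $[s,2s]$.

If there are infinitely many resets, there are arbitrarily late resets to $\theta^\circ$, with arbitrarily large reset counts. We show that such a reset is the last one. Start the blocks at $2s$. Then $B=1+|\bar\alpha(\theta^\circ)|+|\bar r(\theta^\circ)|$ is a fixed constant, so $T_{2s}\ge B$. We claim that at every block start $k$:

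- no reset has occurred in $(t,k]$;
- $\theta_i\in S_i$ and $\ell(X_i)\le i^{2\delta}$ for $s\le i\le k$;
- $\bar\alpha(\theta_k)<M^\circ$.

This holds at $k=2s$. Assume that it holds at $k$, so that $[2s,k]$ is regular. The parameter $\theta_k$ is not costly at level $M^\circ$. Its norm is at most $\rho_k+1$ in version (I), and at most a fixed $R$ in version (II). By the definition of $K(\cdot,M^\circ)$, it is therefore $(k^\delta/2)$-stable.

Go through the times $i$ of the block in order. Each is good, so Lemma 4.3 gives $\ell(X_{i+1})\le i^{2\delta}$. By (4.1), $|\theta_{i+1}-\theta_k|<k^{-\delta}$, so $\theta_{i+1}\in S_{i+1}$. In version (II), also $|\theta_{i+1}|\le R+1$. Finally, Lemma 5.1 gives
$$\alpha_{i+1}\le\max\{\alpha_k,0\}+\bar\gamma T\le|M^\circ|+2B+1.$$
Once the reset count exceeds these fixed constants, no reset is triggered in the block. Then (6.2) gives $\bar\alpha(\theta_{k+h})\le\bar\alpha(\theta^\circ)+T_{2s}^{-25}<M^\circ$, which completes the induction. □

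The last reset need not have been to a stable policy. The next lemma deals with this possibility.

**Lemma 6.4.** *Under the assumptions of Theorem 3.3, $\theta_k\in S_k$ for all large $k$, w.p.1.*

*Proof.* Fix an integer $M\ge1$. For large $k$, let $l$ be the first index with $\sum_{i=k}^{l-1}\gamma_i\ge1$. Condition on $\mathcal F_k$, suppose that $\theta_k$ is interior to the set of $(k^\delta,M)$-costly parameters, and disable resets after time $k$. By (4.1) and (5.1), the parameter moves by at most $Ck^{2\delta-\varepsilon}<k^{-\delta}$ on $[k,l]$.

Let $N\le k^\delta$ be as in Definition 2.2. Cut $[k,l)$ into stretches of length $N$, discarding the remainder. Let $F_j$ be the sum of $\min\{c(W_i),k^\delta\}$ over stretch $j=1,2,\dots$. Then $0\le F_j\le Nk^\delta$, and the conditional mean of $F_j$ at the start of its stretch is at least $NM$. By monotonicity of the step-sizes,
$$\sum_jN\gamma_{k+jN}\ge1-N\gamma_k\ge0.9,\qquad\sum_j(Nk^\delta\gamma_{k+jN})^2\le Ck^{3\delta-1/2}.$$
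Azuma's inequality shows that, except with probability $\exp(-k^{1/3})$,
$$\sum_{i=k}^{l-1}\gamma_ic(W_i)\ge\sum_j\gamma_{k+jN}F_j\ge0.9M-\tfrac12\ge M/3.$$
Also $\prod_{i=k}^{l-1}(1-\gamma_i)\ge1/3$ for large $k$. By the Borel–Cantelli lemma, the following therefore holds w.p.1 for every $M$. At each sufficiently large $k$ after the last pause at which $\theta_k$ is $(k^\delta/2,M)$-costly,
$$\alpha_l\ge M/9-|\alpha_k|.\tag{6.5}$$

By Lemma 6.3 and the reset rule, $\alpha_k$ is bounded above. If $c\ge0$, it is also bounded below, and we choose $M>18\sup_k|\alpha_k|$. Then (6.5) is impossible, so eventually $\theta_k$ is not $(k^\delta/2,M)$-costly. If $c$ takes negative values, no parameter is costly in the first place.

Eventually $|\theta_k|\le\rho_k+1$ in version (I). In version (II), the reset rule keeps $\theta_k$ bounded. In either case, the definition of $K(\cdot,M)$ shows that $\theta_k$ is eventually $(k^\delta/2)$-stable. □

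*Proof of Theorem 3.3.* After the last pause, the reset rule gives $\ell(X_k)\le k^{2\delta}$. By Lemmas 6.3 and 6.4, some interval $[s,\infty)$ is regular. Lemma 4.3(a) shows that clipping stops, and Lemma 6.2 gives the remaining assertions. □

*Proof of Theorem 3.4(a).* The functions $V$ and $q$ are common to all policies. Hence $\mathbf EV(X_k)$ and $\mathbf Eq(W_k)^{6/\delta}$ are bounded under any non-anticipating parameter sequence. So, w.p.1, eventually $\ell(X_k)\le k^{2\delta}$ and $q(W_k)\le k^\delta$.

Drive the unmodified run, and the clipped runs for all integers $A\ge C_2$, by the same random numbers. W.p.1, the unmodified run coincides with one of the clipped runs, and in each clipped run all large times are good. Since (4.6) holds on all of $\mathbb R^n$ for every large $k$, the gradient is uniformly continuous. Lemma 6.2 applies. □

*Proof of Theorem 3.4(b).* The clip is never active if $A$ is large. Take $\ell\equiv1$ and $q$ constant. Boundedness of $\psi$ gives $\mu_\theta\ge e^{-C(1+|\theta|)}$. The transition matrices $P_\vartheta$ of $\{X_k\}$ have a common primitive support. For a fixed $N$, all entries of $P_\vartheta^N$ are thus at least $\xi=e^{-C(1+|\theta|)}$ when $|\vartheta-\theta|\le1$. This gives the mixing bound $(1-\xi)^{\lfloor j/N\rfloor}$.

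Let $V(x)$ be $e$ plus the expected time to reach $x^*$ from $x$ under $\theta$, with $V(x^*)=e$. For the window critic, any state can serve as $x^*$. Then $V\le e+N/\xi$. Off $x^*$ we have $P_\theta V=V-1$, and so $P_\vartheta V\le V-1/2$ when $|\vartheta-\theta|\le\xi/C$. Consequently, every $\theta$ is $e^{C(1+|\theta|)}$-stable, for a larger $C$. Under either hypothesis of (b), $|\theta_k|=o(\ln k)$. Hence all large times are good.

It remains to check uniform continuity. By the Markov chain tree theorem [1], $\pi_\theta(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the products of the transition probabilities along their edges. Expanding these products over the maps $\mathbf u:\mathbb X\to\mathbb U$ gives
$$\bar\alpha(\theta)=\frac{\sum_{x,\mathbf u}w_{x,\mathbf u}\,c(x,\mathbf u(x))\,e^{f_{\mathbf u}(\theta)}}{\sum_{x,\mathbf u}w_{x,\mathbf u}\,e^{f_{\mathbf u}(\theta)}},\qquad f_{\mathbf u}(\theta)=\sum_y\ln\mu_\theta(\mathbf u(y)|y),$$
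with weights $w_{x,\mathbf u}\ge0$ independent of $\theta$. Each $f_{\mathbf u}$ has bounded first and second derivatives. Therefore $\bar\alpha$ has a bounded Hessian, and Lemma 6.2 applies. □

**Appendix A. Failure of the unmodified algorithm.** We prove Theorem 3.4(c). An earlier example in which loss of ergodicity defeats a Robbins–Monro iteration appears in [18].

Let $\mathbb X=\{0,1\}$, $x^*=0$ and $\theta=(s,y)$. An action has three independent components.

- $u_1\in\{0,1,2\}$ has probabilities $(2+\cos(t+2\pi u_1/3))/6$, where $t=s$ in state $0$ and $t=y$ in state $1$.
- $u_2\in\{0,1\}$ equals $1$ with probability $f(s)=\frac12-\frac14\arctan s$.
- $u_3\in\{0,1\}$ equals $1$ with probability $\xi(s)=\frac14e^{-\sqrt{1+s^2}}$ in state $0$, and with probability $(2+\sin y)\xi(s)$ in state $1$.

If $u_3=1$, the state switches with probability $1/2$. Otherwise it stays. Let $c=x+u_2$ and $\phi=\psi$. Start in state $0$, with all parameters equal to zero.

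The score and its derivative are bounded. Both states have stationary probability at least $1/4$, and $u_1$ has Fisher information at least $1/12$ in $t$. Hence $\operatorname{Cov}(\phi_\theta)\succeq I/48$. Of the assumptions that [11, Theorem 3.4] places on the problem, only the uniformity condition 2.1(d) fails. We have
$$\bar\alpha(s,y)=f(s)+\frac1{3+\sin y},\qquad\frac{\partial\bar\alpha}{\partial y}(s,0)=-\frac19.$$

Consider first the process in which all switches are suppressed. The second components of $\psi$, $r_k$ and $\theta_k$ remain zero. What is left is the TD(1) algorithm for a one-state problem with average cost $f$, which belongs to the uniform case. As in the proof of Theorem 3.4(a), the estimates of Sections 5 and 6 apply. The algorithm does not involve $d$, so we may take $d$ as large as we wish. Constants below may depend on the sample path.

Since $\Gamma(r_k)\ge1/(CT_k^4)$, the sum of $\bar\beta$ over the blocks that begin in $[t,2t)$ is at least $t^{(1-a_1)/2}$, for large $d$ and $t$. Also $\sum\bar\beta f'(s_k)^2<\infty$. Each such interval therefore contains a block start $k(t)$ with $|s_{k(t)}|\ge t^{(1-a_1)/8}/C$.

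The sequence $f(s_k)$ converges to a limit $f_\infty$, and $f$ is strictly monotone. It follows that $s_k$ tends to $+\infty$ or to $-\infty$, and that $|f(s_{k(t)})-f_\infty|\le Ct^{-(1-a_1)/8}$. For $2t\le i\le4t$, inequality (6.2) and the bound $\sigma$ on the variation within a block give
$$f(s_{k(4t)})-CT_t^{-25}\le f(s_i)\le f(s_{k(t)})+CT_t^{-25}.$$
Thus $|f(s_i)-f_\infty|\le Ci^{-\zeta}$ for some $\zeta>0$, and so $|s_i|\ge i^\zeta/C$ for large $i$. In particular, $\sum_i\xi(s_i)<\infty$ w.p.1. By the conditional Borel–Cantelli lemma, the number $N$ of times at which $u_3=1$ is finite w.p.1.

The actual process agrees with this one as long as the independent fair coins tossed at those times produce no switch. It therefore agrees forever with probability $\mathbf E[2^{-N}]>0$. On that event, $y_k=0$ and $|\nabla\bar\alpha(\theta_k)|\ge1/9$ for every $k$. □

**REFERENCES**

[1] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics and Probability Letters*, 8:189–192, 1989.

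[2] C. Andrieu, E. Moulines, and P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM Journal on Control and Optimization*, 44:283–312, 2005.

[3] C. Andrieu and M. Vihola. Markovian stochastic approximation with expanding projections. *Bernoulli*, 20:545–585, 2014.

[4] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10:627–642, 2000.

[5] H. F. Chen, L. Guo, and A. J. Gao. Convergence and robustness of the Robbins–Monro algorithm truncated at randomly varying bounds. *Stochastic Processes and their Applications*, 27:217–231, 1988.

[6] X. Chen and L. Zhao. Finite-time analysis of single-timescale actor-critic. arXiv:2210.09921, 2022.

[7] C. Comte, M. Jonckheere, J. Sanders, and A. Senen-Cerda. Score-aware policy-gradient and performance guarantees using local Lyapunov stability. *Journal of Machine Learning Research*, 26:1–74, 2025.

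[8] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117, 2011.

[9] I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

[10] C. Ju, G. Kotsalis, and G. Lan. A model-free first-order method for linear quadratic regulator with $\tilde O(1/\varepsilon)$ sampling complexity. arXiv:2212.00084, 2022.

[11] V. R. Konda and J. N. Tsitsiklis. On actor-critic algorithms. *SIAM Journal on Control and Optimization*, 42:1143–1166, 2003.

[12] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems and Control Letters*, 6:87–91, 1985.

[13] Y. Murthy, I. Grosof, S. T. Maguluri, and R. Srikant. Performance of NPG in countable state-space average-cost RL. arXiv:2405.20467, 2024.

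[14] A. Olshevsky and B. Gharesifard. A small gain analysis of single timescale actor critic. arXiv:2203.02591, 2022.

[15] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems*, volume 12, pages 1057–1063, 2000.

[16] Y. Wang, Y. Wang, Y. Zhou, and S. Zou. Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. In *International Conference on Machine Learning*, 2024.

[17] Y. Wu, W. Zhang, P. Xu, and Q. Gu. A finite time analysis of two time-scale actor critic methods. arXiv:2005.01350, 2020.

[18] L. Younes. On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates. *Stochastics and Stochastics Reports*, 65:177–228, 1999.
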